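# A SHORT PROOF OF THE MEAN SQUARE ERROR FORMULA FOR TWO-STEP REGRESSION QUANTILE SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu (1999) estimated a regression quantile by local linear smoothing, with bandwidth $h$, of sample quantiles from overlapping boxes of $k$ points. A short, self-contained proof of his interior and boundary mean square error formulas is given here. It is conditional on the design and assumes standard smoothness conditions, $h\to0$, $nh\to\infty$ and $k=o(nh)$. The proof covers Yu's correlated regression model. It also covers the actual sample quantiles, placed at the box means, under a weak moment condition and $1/k=o(h^2+(nh)^{-1/2})$. The printed theorem omits both restrictions on $k$ and a design density factor, and is incorrect without them.

*Key words and phrases:* Correlated regression model, dominated convergence, k-NN method, local linear kernel smoothing, mean square error, regression quantile.

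## 1. Introduction

Reference centile charts require a smooth estimate of the $p$th quantile $q(x)$, $0<p<1$, of a response $Y$ given $X=x$. One may take a sample quantile over the $k$ nearest neighbours of $x$ (Bhattacharya and Gangopadhyay (1990)), or minimize a local linear check function (Fan, Hu and Truong (1994), Yu and Jones (1998)). At interior points the second approach has asymptotic mean square error

$$\frac14\,q''(x)^2\mu_2(K)^2h^4+\frac{R(K)\,p(1-p)}{nh\,g(x)f(q(x)|x)^2}.$$

Here $g$ is the design density, $f$ the conditional density, $K$ the kernel, $\mu_2(K)=\int u^2K(u)du$ and $R(K)=\int K^2(u)du$.

Following Healy, Rasbash and Yang (1988), Yu (1999) computed a sample quantile in each of the $m=n-k+1$ boxes of $k$ consecutive points. He then smoothed these by local linear least squares. His main result, Theorem 2, says that this non-iterative estimator attains the same error, with $m$ in place of $n$, and gives a boundary version. His proof, the only one known to us, rests on three outside results: the Bahadur representation of Bhattacharya and Gangopadhyay (1990), the kernel sum lemmas of Fan and Gijbels (1992), and the bias expansion of Fan (1993).

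None of these is used here. A sum over boxes is written as the integral of a step function, and dominated convergence then gives the weights, the bias and the variance, at interior and boundary points together. That is the whole proof under Yu's regression model. For the actual sample quantiles, an elementary calculation of two moments replaces the Bahadur representation. It draws only on two classical inequalities.

The printed statement cannot be proved literally, and three corrections are made.

1. The variance needs the factor $1/g(x)$. It is missing from Yu's theorem, though present in the bandwidth formula of his Section 4.2.
2. The boxes must be short relative to the bandwidth: $k=o(nh)$. Yu asks only that $k\to\infty$ and $n-k\to\infty$.
3. Yu's model takes the initial quantiles to be unbiased. Their actual bias can be of order $1/k$. When the model is not assumed, one therefore needs $1/k=o(h^2+(nh)^{-1/2})$.

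Several ingredients are borrowed. Step 4 below is the monotonicity argument of Ghosh (1971). Step 3 adapts the familiar rank argument for the mean of a uniform order statistic. The role of the sum of the correlations in a kernel variance is known from Altman (1990). The closest related work is that of Brown, Cai and Zhou (2008), who smooth medians of disjoint bins by wavelets; the $1/k$ bias and the fractional moment condition both appear there. Draghicescu, Guillas and Wu (2009) smooth moving-window quantiles of time series.

Section 2 defines the estimator and Section 3 contains the proofs. Section 4 treats the bandwidth and shows by example that neither restriction on $k$ can be dropped.

## 2. The Method

Sort an i.i.d. sample so that $X_1<\cdots<X_n$, each $Y_j$ staying with its covariate. Given the covariates, the $Y_j$ are independent, with distribution functions $F(\cdot|X_j)$ and densities $f(\cdot|X_j)$.

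For $1\le i\le m$, box $i$ consists of the observations $i,\ldots,i+k-1$. Its initial quantile $\eta_i$ is its $r$th smallest response, where $r=[kp]$. This value is placed at a point $\xi_i\in[X_i,X_{i+k-1}]$ determined by the covariates, for instance the box mean $\bar X_i$.

Two kinds of estimation point are treated together:

- *interior:* $x=x_0\in(0,1)$, in which case we put $c=\infty$;
- *boundary:* $x=ch$ with $0<c<\infty$, in which case we put $x_0=0$.

Let $N=nhg(x_0)$, $u_i=(\xi_i-x)/h$ and $S_l=N^{-1}\sum_iu_i^lK(u_i)$. The local linear estimator is

$$\hat q(x)=\sum_{i=1}^m w_i\eta_i,\qquad w_i=\frac{K_n(u_i)}{N},\qquad K_n(u)=\frac{(S_2-uS_1)K(u)}{S_0S_2-S_1^2}.$$

The normalization $N$ cancels from $w_i$. The denominator will be seen to be nonzero with probability tending to one. Directly from the definition,

$$\sum_iw_i=1,\qquad \sum_iw_iu_i=0.\tag{1}$$

## 3. The Model and Asymptotic Mean Square Error

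A subscript $X$ denotes conditioning on the covariates, and $C$ is a generic constant. Write

$$v(u)=\frac{p(1-p)}{f(q(u)|u)^2},\qquad \rho_\ell=\Big(1-\frac{|\ell|}{k}\Big)_+,\qquad s_{l,c}=\int_{-\infty}^cu^lK(u)du.$$

Yu's regression model for the initial quantiles is

$$E_X\eta_i=q(\xi_i),\qquad \mathrm{Cov}_X(\eta_i,\eta_j)=v(x)\rho_{i-j}/k.\tag{2}$$

The regularity conditions, which Yu leaves largely implicit, are as follows.

**Condition (A).** The design density $g$ is supported in $[0,1]$, bounded, and continuous and positive at $x_0$ (from the right if $x_0=0$). The function $q$ is twice continuously differentiable on $[0,1]$. The kernel is symmetric and almost everywhere continuous, $\int K=1$, $(1+|u|)^5K(u)$ is bounded, and $s_{0,c}s_{2,c}\ne s_{1,c}^2$. (The last requirement is automatic if $K\ge0$.)

**Condition (B).** The density $g$ is bounded away from zero on $[0,1]$. On some band $\{(y,u):0\le u\le1,\ |y-q(u)|\le3\delta\}$, the function $F(y|u)$ is twice continuously differentiable and $f(y|u)\ge f_0>0$. For some $\alpha>0$, $\sup_uE(|Y|^\alpha\,|\,X=u)<\infty$.

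Condition (B) is used only to show that the actual $\eta_i$ nearly satisfy (2). This is done in four steps and recorded as Theorem 1. A reader who takes (2) as given may go directly to Theorem 2.

The two inequalities needed are these.

- An average of $k$ independent $[0,1]$-valued variables exceeds its mean by $s\ge0$ or more with probability at most $e^{-2ks^2}$, and likewise for falling short of it (Hoeffding (1963)).
- The empirical distribution function $G_n$ of an i.i.d. sample from $G$ satisfies $P(\sup|G_n-G|>s)\le Ce^{-2ns^2}$ (Dvoretzky, Kiefer and Wolfowitz (1956)).

Assume (A), (B), $k\to\infty$ and $k/n\to0$. Let $G$ be the design distribution function and $\Delta=\max_i(X_{i+k-1}-X_i)$. Since $G(X_{i+k-1})-G(X_i)\le k/n+2\sup|G_n-G|$,

$$\Delta^2=O_P(k^2/n^2+1/n).\tag{3}$$

Convergence in probability can be checked along almost surely convergent subsequences. We may therefore hold the covariates fixed, with $\Delta\to0$. Take any sequence of boxes and drop the box index. The constants below do not depend on the box.

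*Step 1: centring.* Let $H$ be the average of the $F(\cdot|X_j)$ over the box, and let $\hat H$ be the empirical distribution function of its responses. Expand $F(q(\bar X)|u)$ about $u=\bar X$ and average over the box. The linear terms cancel, so $H(q(\bar X))=p+O(\Delta^2)$.

Within $2\delta$ of $q(\bar X)$ we have $H'\ge f_0$ and $|H''|\le C$. Hence $H(\theta)=p$ at a point $\theta=q(\bar X)+O(\Delta^2)$, and

$$|H(y)-p-H'(\theta)(y-\theta)|\le C(y-\theta)^2\quad\text{for all } y.\tag{4}$$

For $|y-\theta|\le\delta$ this is Taylor's formula. For other $y$ it holds because $0\le H\le1$.

*Step 2: moments.* Put $Z=\sqrt k(\eta-\theta)$. Since $\eta\le y$ exactly when $\hat H(y)\ge r/k$, and $|r/k-p|\le1/k$, Hoeffding's inequality gives

$$P(|Z|>t)\le2\exp\{-2(f_0t-1)_+^2\},\qquad 0<t\le\delta\sqrt k.$$

If $|\eta|>y$, then at least $b=\min(r,k-r+1)$ responses exceed $y$ in absolute value. As $k/b$ is bounded, the union bound and Markov's inequality give

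$$P(|\eta|>y)\le2^k(Cy^{-\alpha})^b\le(C'y^{-\alpha})^b.$$

Since $b\to\infty$, it follows that $E\eta^8=O(1)$. Therefore

$$EZ^4\le\int_0^{\delta\sqrt k}4t^3P(|Z|>t)dt+k^2\big\{E(\eta-\theta)^8\,P(|Z|>\delta\sqrt k)\big\}^{1/2}=O(1).$$

*Step 3: the mean.* Let $\eta_s^{(j)}$ be the $s$th smallest response in the box after $Y_j$ is removed. It is independent of $Y_j$, and $Y_j$ is among the $s$ smallest responses exactly when $Y_j<\eta_s^{(j)}$. Counting those responses gives

$$s=\sum_jE\,F(\eta_s^{(j)}|X_j),\qquad s=r-1,\ r.$$

But $\eta_{r-1}^{(j)}\le\eta\le\eta_r^{(j)}$, so $r-1\le kEH(\eta)\le r$. Putting $y=\eta$ in (4) and taking expectations,

$$f_0|E\eta-\theta|\le(2+C\,EZ^2)/k=O(1/k).$$

*Step 4: the covariance.* Define

$$L=\frac{\sqrt k\{p-\hat H(\theta)\}}{H'(\theta)},\qquad T(t)=\frac{\sqrt k\{\hat H(\theta+t/\sqrt k)-\hat H(\theta)+p-r/k\}}{H'(\theta)}.$$

Then $Z\le t$ if and only if $L\le T(t)$. For fixed $t$, (4) gives $ET(t)\to t$, and

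$$\mathrm{Var}\,T(t)\le|H(\theta+t/\sqrt k)-p|/f_0^2\to0.$$

So, with probability tending to one, $|T(t)-t|<\varepsilon$ at all points of any fixed finite grid of mesh $\varepsilon$. If $Z$ lies in a grid cell $(t-\varepsilon,t]$, then $T(t-\varepsilon)<L\le T(t)$, and hence $|Z-L|<2\varepsilon$.

As $Z$ is tight, $Z-L\to0$ in probability. The fourth moments of $Z$ and $L$ are bounded, $L$ being a sum of $k$ independent centred terms of size $O(k^{-1/2})$. Thus $E(Z-L)^2\to0$.

Now let boxes $i$ and $j$ overlap. Each of their $k\rho_{i-j}$ common responses $Y_l$ satisfies

$$\mathrm{Cov}\{I(Y_l\le\theta_i),I(Y_l\le\theta_j)\}=p(1-p)+O(\Delta).$$

Both slopes $H_i'(\theta_i)$ and $H_j'(\theta_j)$ equal $f(q(\xi_i)|\xi_i)+O(\Delta)$. Hence

$$k\,\mathrm{Cov}(\eta_i,\eta_j)=\mathrm{Cov}(L_i,L_j)+o(1)=v(\xi_i)\rho_{i-j}+o(1).$$

The sequences of boxes were arbitrary, so these estimates are uniform. Together with (3) and $1/n\le1/k$, they prove the following.

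**Theorem 1.** *Assume* (A), (B), $k\to\infty$ *and* $k/n\to0$. *Given the covariates, $\eta_i$ and $\eta_j$ are independent when $|i-j|\ge k$. Moreover*

$$\max_i|E_X\eta_i-q(\bar X_i)|=O_P(1/k+k^2/n^2),\tag{5}$$

$$\max_{i,j}|k\,\mathrm{Cov}_X(\eta_i,\eta_j)-v(\xi_i)\rho_{i-j}|=o_P(1).\tag{6}$$

We come to the main result.

**Theorem 2.** *Assume* (A), $h\to0$, $nh\to\infty$ *and* $k/(nh)\to0$. *Suppose that one of the following holds.*

(M) *The $\eta_i$ follow model* (2), *with $v$ finite and continuous at $x_0$.*

(S) *The $\eta_i$ are the actual sample quantiles, $\xi_i=\bar X_i$, Condition* (B) *holds, and* $1/k=o(h^2+(nh)^{-1/2})$.

*Then the expansions below hold with remainder* $o_P(h^4+(nh)^{-1})$.

(i) *Interior points: for fixed $x\in(0,1)$,*

$$E_X\{\hat q(x)-q(x)\}^2\approx\frac14q''(x)^2\mu_2(K)^2h^4+\frac{R(K)\,p(1-p)}{mh\,g(x)f(q(x)|x)^2}.\tag{7}$$

(ii) *Boundary points: for $x=ch$ with $c>0$,*

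$$\begin{aligned}E_X\{\hat q(x)-q(x)\}^2\approx{}&\frac14q''(0)^2\Big\{\frac{s_{2,c}^2-s_{1,c}s_{3,c}}{s_{0,c}s_{2,c}-s_{1,c}^2}\Big\}^2h^4\\&+\frac{\int_{-\infty}^c(s_{2,c}-us_{1,c})^2K^2(u)du}{(s_{0,c}s_{2,c}-s_{1,c}^2)^2}\cdot\frac{p(1-p)}{mh\,g(0)f(q(0)|0)^2}.\end{aligned}\tag{8}$$

**Proof of Theorem 2.** Let $\nu=\#\{j:X_j\le x\}$, and let $t_i=(i-\nu)/N$ be the rescaled index. The following lemma turns sums over boxes into integrals. In it, $i$ may depend on $n$.

**Lemma.** *Every subsequence has a further subsequence along which, almost surely, both of the following hold.*

(a) *If $t_i\to t\in(-c,\infty)$, then $1\le i\le m$ eventually, and $u_i\to t$.*

(b) *Suppose that $|\varphi_{n,i}|\le C(1+|u_i|)^{-2}$ and that, for almost every $t>-c$, $\varphi_{n,i}\to\varphi(t)$ whenever $t_i\to t$. Then*

$$\frac1N\sum_{i=1}^m\varphi_{n,i}\to\int_{-c}^\infty\varphi(t)dt.$$

*Proof.* Put $D_n(u)=(\#\{j:X_j\le x+hu\}-\nu)/N$. The count $N|D_n(u)|$ is binomial with mean at most $MN|u|$, where $M=\sup g/g(x_0)$. Also $ED_n(u)\to\max(u,-c)$. By Chebyshev's inequality, $D_n(u)\to\max(u,-c)$ in probability, and

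$$P\{|D_n(\pm2^l)|>(M+1)2^l\text{ for some sign and some }l\ge0\}\le\sum_{l\ge0}\frac{2M}{N2^l}\to0.$$

The function $D_n$ is nondecreasing. So along a suitable subsequence, almost surely, $D_n(u)\to\max(u,-c)$ for all rational $u$, and eventually $|D_n(u)|\le C(1+|u|)$ for all $u$. The first property gives $t_1\to-c$ and $t_m\to\infty$. Since $X_i\le\xi_i\le X_{i+k-1}$,

$$0\le D_n(u_i)-t_i\le k/N\to0.$$

Part (a) now follows from the monotonicity of $D_n$.

The sum in (b) is the integral of the step function equal to $\varphi_{n,i}$ on $(t_i-1/N,t_i]$ and to zero elsewhere. On that interval $|t|\le|D_n(u_i)|+(k+1)/N\le C(1+|u_i|)$. The step function is therefore bounded by $C(1+|t|)^{-2}$. It converges almost everywhere to $\varphi(t)I(t>-c)$, and dominated convergence applies. $\square$

It suffices to work along such a subsequence. In case (S), choose it so that (6) also holds almost surely.

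*The weights.* Part (b) with $\varphi_{n,i}=u_i^lK(u_i)$ gives $S_l\to(-1)^ls_{l,c}$ for $l=0,1,2$. Hence $|K_n(u)|\le C(1+|u|)^{-4}$. Also, if $t_i\to t>-c$ and $K$ is continuous at $t$, then

$$K_n(u_i)\to K_c(t):=\frac{(s_{2,c}+ts_{1,c})K(t)}{s_{0,c}s_{2,c}-s_{1,c}^2}.$$

By (b) again, $\sum_i|w_i|=O(1)$.

*The bias.* By (1) and Taylor's formula, there are points $\zeta_i$ between $x$ and $\xi_i$ such that

$$\frac{\sum_iw_iq(\xi_i)-q(x)}{h^2}=\frac1{2N}\sum_iu_i^2K_n(u_i)q''(\zeta_i)\to\frac{q''(x_0)}2\int_{-c}^\infty t^2K_c(t)dt,\tag{9}$$

where the limit comes from (b). The rest of the bias is $\sum_iw_i\{E_X\eta_i-q(\xi_i)\}$. It vanishes in case (M). In case (S) it is $O_P(1/k+k^2/n^2)=o_P(h^2+(nh)^{-1/2})$, by (5).

*The variance.* Write

$$N\,\mathrm{Var}_X\,\hat q(x)=\frac1N\sum_iK_n(u_i)A_i,\qquad A_i=\sum_{j:|j-i|<k}K_n(u_j)\,\mathrm{Cov}_X(\eta_i,\eta_j).$$

By (2) or (6), $A_i$ has fewer than $2k$ terms, each $O(1/k)$, so it is uniformly bounded.

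Let $t_i\to t>-c$, with $K$ continuous at $t$. Because $k/N\to0$, also $t_j\to t$ for every choice of $j$ with $|j-i|<k$. Thus all $2k-1$ terms of $A_i$ are eventually present. Uniformly over them,

$$K_n(u_j)\to K_c(t),\qquad k\,\mathrm{Cov}_X(\eta_i,\eta_j)=v(x_0)\rho_{i-j}+o(1).$$

Since $\sum_\ell\rho_\ell=k$, we get $A_i\to v(x_0)K_c(t)$. Part (b) gives

$$N\,\mathrm{Var}_X\,\hat q(x)\to v(x_0)\int_{-c}^\infty K_c^2(t)dt.\tag{10}$$

Add the squared bias to the variance, and use $m/n\to1$. For $c=\infty$ we have $K_c=K$, which gives (7). For finite $c$, the substitution $t=-u$ in (9) and (10) gives (8). $\square$

**Remark 1.** If $g$ is Lipschitz, $\xi_i$ in case (S) may instead be the median covariate of the box. The only new term is the bias $\sum_iw_i\{q(\bar X_i)-q(\xi_i)\}$.

To bound it, let $d_i$ be the mean minus the median of the $U_j=G(X_j)$ in box $i$. Expanding $G$ gives $\bar X_i-\xi_i=O(|d_i|+\Delta^2)$. The $U_j$ are uniform order statistics, so $U_j-U_l$ has mean $(j-l)/(n+1)$ and variance at most $|j-l|/n^2$. Hence $Ed_i=0$ and $Ed_i^2\le k/n^2$. The Lemma gives $\sum_iw_i^2=O_P(1/N)$. By the Cauchy–Schwarz inequality,

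$$\sum_i|w_id_i|=O_P\big(N^{-1/2}(k/n)^{1/2}\big)=o_P((nh)^{-1/2}).$$

The contribution of $\Delta^2$ is negligible by (3).

**Remark 2.** For Theorem 2, the smoothness and lower bounds in (B) are needed only on a neighbourhood $J$ of $x_0$ in $[0,1]$. Theorem 1 then applies to the boxes inside $J$.

With probability tending to one, all other boxes have $|\xi_i-x|$ bounded away from zero. Their total absolute weight is thus $O_P(nh^4/N)=O_P(h^3)$. Their $\eta_i$ have bounded second moments, by the union bound in Step 2. Replacing these $\eta_i$ by $q(\xi_i)$ changes $\hat q(x)$ by a negligible $O_P(h^3)$ in conditional root mean square, and the proof applies after the replacement.

## 4. Bandwidth Selection and Examples

When $q''(x)\ne0$, the right side of (7) is minimized by

$$h^5=\frac{R(K)\,p(1-p)}{m\,\mu_2(K)^2q''(x)^2g(x)f(q(x)|x)^2}.$$

For this bandwidth, the restrictions in case (S) are $k/n^{2/5}\to\infty$ and $k/n^{4/5}\to0$. Within that range the leading error does not depend on $k$.

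To see that both restrictions are needed, let $X$ and $Y$ be independent and uniform on $[0,1]$. Take $x=1/2$, and let $K$ be a continuous symmetric density with compact support. Conditions (A) and (B) hold, with $q\equiv p$ and $v\equiv p(1-p)$. As before, $h\to0$ and $nh\to\infty$.

### 4.1. Short boxes

Each $\eta_i$ is a uniform order statistic, with mean $r/(k+1)\le p-p/(k+1)$. By (1), the squared bias of $\hat q(x)$ is at least $p^2/(k+1)^2$.

If $k\to\infty$ and $k=o(nh)$, then (10) still holds and accounts for the whole right side of (7). So (7) forces $1/k=o(h^2+(nh)^{-1/2})$.

For instance, $h=n^{-1/5}$ and $k=[n^{1/5}]$ meet all the rate conditions of Yu (1999). Yet the mean square error is at least of order $n^{-2/5}$, whereas (7) would give order $n^{-4/5}$.

### 4.2. Long boxes

Let $nh^5$ be bounded and let $k/(nh)\to\kappa\in(0,\infty)$, with $k$ odd. Take $\xi_i$ to be the middle covariate of its box, and index each box by that covariate. With probability tending to one, the nonzero weights are those for $k=1$, so the Lemma applies to them. Theorem 1 also applies, since $k\to\infty$ and $k/n\to0$.

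The only change in the variance calculation is that $A_i$ becomes a Riemann sum, with limit $p(1-p)\int_{-1}^1(1-|s|)K(t+\kappa s)ds$. Hence, in probability,

$$nh\,\mathrm{Var}_X\,\hat q(x)\to p(1-p)\int_{-1}^1(1-|s|)\int K(t)K(t+\kappa s)\,dt\,ds<p(1-p)R(K).$$

The inequality is that of Cauchy–Schwarz. It is strict because $K$ differs from each of its nontrivial translates. The squared bias is $O(k^{-2})=o((nh)^{-1})$. Thus (7) fails for every such $\kappa$, and the same calculation shows that it fails under model (2).
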